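# A Short Proof of the Oracle Property of the Adaptive Lasso in Cox's Model

Claude

*Autonomous unpublished manuscript*

## Summary

Zhang & Lu (2007) showed that the adaptive Lasso for Cox's model is root-$n$ consistent and has the oracle property. We give a short proof of both results in their setting: independent and identically distributed subjects, a fixed number of covariates, and the regularity conditions of Andersen & Gill (1982). The proof rests on one exact linear equation for the estimation error. Its inner product with the error gives the rate, its lower block gives the exact zeros, and its upper block gives the normal limit. No expansion of the penalised criterion, auxiliary estimator or theorem on convergence of maximisers is needed. The weights may come from any root-$n$ consistent estimator. Selection is consistent whenever the tuning parameter satisfies $\lambda_n\to0$ and $n\lambda_n\to\infty$, and the oracle limit holds if also $n^{1/2}\lambda_n\to0$.

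*Some key words:* Adaptive Lasso; Concavity; Oracle property; Partial likelihood; Score equation.

## 1. Introduction

Under the model of Cox (1972), a subject with covariate process $z(t)\in\mathbb R^d$ has hazard

$$h(t\mid z)=h_0(t)\exp\{\beta_0^{\mathrm T}z(t)\},\tag{1}$$

where the baseline hazard $h_0$ is unknown. When some components of $\beta_0$ vanish, an estimator has the oracle property if it sets those components to zero with probability tending to one, and estimates the others with the limiting law that would be available if the zeros were known. Zhang & Lu (2007) proved that a partial likelihood with adaptively weighted $L_1$ penalty yields such an estimator, for fixed $d$ and suitable tuning.

There are three established routes to theorems of this kind. Zhang & Lu follow Fan & Li (2002). They expand the criterion on a shrinking sphere, determine the signs of its derivatives throughout a neighbourhood, and then expand the score equation of a maximiser restricted to the true submodel. Zou (2006), who introduced the adaptive Lasso for linear and generalised linear models, passes to a limit of the rescaled criterion. He then appeals to epi-convergence (Geyer, 1994; Knight & Fu, 2000) and obtains the exact zeros by a separate argument. The third route constructs a solution on the true submodel, analyses it, and checks that it solves the full problem (Wainwright, 2009; Bradic et al., 2011).

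The shortest direct arguments known to us require a quadratic criterion, and they are the closest antecedents of ours. Amann & Schneider (2018, Proposition 3 and Theorem 6) treat least squares, and obtain the rate and tuning range that we prove below for Cox's model. Suzuki & Yoshida (2018, Theorems 1–3) treat the quadratic surrogate for the likelihood proposed by Wang & Leng (2007), which defines a different estimator. Both papers get the rate by comparing values of the criterion, and the zeros from its derivatives.

We work with derivatives alone. Averaging the observed information along the segment from $\beta_0$ to the estimator makes the score equation exactly linear, and all the conclusions are read from that equation. The nonlinearity of the partial likelihood then costs one inequality.

The individual devices are known. Huang & Zhang (2012) and Huang et al. (2013) multiply the optimality conditions by the estimation error; the latter paper, on Cox's model, controls the nonlinearity through a uniform bound on differences between covariates. Using convexity to restrict attention to the start of a segment is classical (Hjort & Pollard, 1993, Lemma 2), and Nishiyama (2026, Theorem 3.3) applies it to the score in studying the Dantzig selector. Our contribution is to arrange these devices so that one identity proves the whole oracle theorem.

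## 2. The Partial Likelihood

Let $(z_i,T_i,C_i)$, $i=1,\ldots,n$, be independent and identically distributed. The failure time $T_i$ follows (1) and is independent of the censoring time $C_i$ given $z_i$. Observation takes place on $[0,1]$, and $d$ and $\beta_0$ are fixed. Put $N_i(t)=1\{T_i\le\min(t,C_i)\}$ and $Y_i(t)=1\{\min(T_i,C_i)\ge t\}$. As in Andersen & Gill (1982), the $z_i(t)$ are predictable and locally bounded, and $N_i$ has intensity $Y_i(t)h(t\mid z_i)$.

For $k=0,1,2$, define

$$S^{(k)}(\beta,t)=\frac1n\sum_{i=1}^nY_i(t)z_i(t)^{\otimes k}\exp\{\beta^{\mathrm T}z_i(t)\},\qquad s^{(k)}(\beta,t)=E\{S^{(k)}(\beta,t)\}.$$

Let $V_n=S^{(2)}/S^{(0)}-(S^{(1)}/S^{(0)})^{\otimes2}$, and define $v$ in the same way from the $s^{(k)}$. The log partial likelihood is

$$l_n(\beta)=\sum_{i=1}^n\int_0^1\big[\beta^{\mathrm T}z_i(t)-\log\{nS^{(0)}(\beta,t)\}\big]\,dN_i(t).$$

It is smooth and nonpositive on $\mathbb R^d$. Its normalised score and observed information are

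$$U_n(\beta)=\frac1n\frac{\partial l_n(\beta)}{\partial\beta},\qquad J_n(\beta)=-\frac{\partial U_n(\beta)}{\partial\beta^{\mathrm T}}=\frac1n\sum_{i=1}^n\int_0^1V_n(\beta,t)\,dN_i(t).$$

Since $V_n$ is a weighted covariance matrix of the covariates at risk, $J_n(\beta)$ is positive semidefinite for every $\beta$.

Zhang & Lu assume Conditions (A)–(D) of Andersen & Gill (1982). We use the following parts of them, in which $\mathcal B$ is a neighbourhood of $\beta_0$.

(A) The integral $\int_0^1h_0(t)\,dt$ is finite.

(B) For $k=0,1,2$, $\sup_{\mathcal B\times[0,1]}\|S^{(k)}-s^{(k)}\|\to0$ in probability.

(D) On $\mathcal B\times[0,1]$, the $s^{(k)}$ are bounded, and are continuous in $\beta$ uniformly in $t$; $s^{(0)}$ is bounded away from zero; and the matrix

$$I(\beta_0)=\int_0^1v(\beta_0,t)s^{(0)}(\beta_0,t)h_0(t)\,dt$$

is positive definite.

These conditions give two classical facts about the unpenalised likelihood:

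$$n^{1/2}U_n(\beta_0)\to N\{0,I(\beta_0)\}\quad\text{in distribution},\tag{2}$$

$$\sup_{\|\beta-\beta_0\|\le r_n}\|J_n(\beta)-I(\beta_0)\|=o_p(1)\quad\text{whenever }0\le r_n=o_p(1).\tag{3}$$

They are the two ingredients of Theorem 3.2 of Andersen & Gill (1982), on which Zhang & Lu also rely. For completeness, Appendix 2 derives them.

## 3. Adaptive Lasso Estimation

### 3·1. *Definition*

Given a preliminary estimator $\tilde\beta$ and a possibly random $\lambda_n>0$, let $\hat\beta$ be any measurable maximiser of

$$Q_n(\beta)=l_n(\beta)-n\lambda_n\sum_{j=1}^d|\beta_j|/|\tilde\beta_j|.$$

If $\tilde\beta_j=0$, the coordinate $\beta_j$ is held at zero and its penalty is omitted. A maximiser exists because $l_n\le0$ and the penalty tends to infinity with $\|\beta\|$.

### 3·2. *Large-sample properties*

Order the covariates so that exactly the first $q$ components of $\beta_0$ are nonzero. For $x\in\mathbb R^d$, write $x_{(1)}$ for its first $q$ components and $x_{(2)}$ for the rest; empty blocks are ignored. Let $I_1$ be the leading $q\times q$ block of $I(\beta_0)$, which is the information matrix of the true submodel. Limits involving $\lambda_n$ are in probability, and $X_n=O_p(a_n)$ means that $X_n/a_n$ is bounded in probability.

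THEOREM 1. *In the setting of §2, assume* (A), (B) *and* (D). *If $\tilde\beta$ is consistent and $\lambda_n\to0$, then*

$$\|\hat\beta-\beta_0\|=O_p(n^{-1/2}+\lambda_n).$$

*In particular, $\hat\beta$ is root-$n$ consistent if $n^{1/2}\lambda_n=O_p(1)$.*

THEOREM 2. *In the setting of §2, assume* (A), (B) *and* (D). *Suppose that $\|\tilde\beta-\beta_0\|=O_p(n^{-1/2})$, $\lambda_n\to0$ and $n\lambda_n\to\infty$.*

(i) *With probability tending to one, $\hat\beta_{(2)}=0$ and no component of $\hat\beta_{(1)}$ is zero.*

(ii) *If also $n^{1/2}\lambda_n\to0$, then $n^{1/2}(\hat\beta-\beta_0)_{(1)}\to N(0,I_1^{-1})$ in distribution.*

The maximum partial likelihood estimator is root-$n$ consistent under (A)–(D) (Andersen & Gill, 1982, Theorem 3.2). Taking it as $\tilde\beta$ gives Theorems 1 and 2 of Zhang & Lu in full. Part (i) is stronger than their sparsity statement, which assumes $n^{1/2}\lambda_n\to0$. The proofs are in Appendix 1.

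## 4. Discussion

The proof omits the main steps of the routes described in §1. It never expands $Q_n$ or its weights, and it forms no estimator on the true submodel. It has no separate consistency argument, since inequality (A3) below gives consistency and the rate together. It also needs no limiting criterion. For the adaptive Lasso that limit is infinite off a subspace, so convergence of its minimisers requires care; see Amann & Schneider (2018, §5). Even for a quadratic criterion one step is saved, because the rate comes from the same equation as the other two conclusions.

The argument uses only (2), (3), positive definiteness of $I(\beta_0)$, existence of a maximiser, and the fact that $l_n$ is concave and twice continuously differentiable. It therefore applies to any criterion with these properties. Like the original theorem, the result is pointwise in $\beta_0$. Uniformity fails already in the linear model (Pötscher & Schneider, 2009).

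## Appendix 1

### *Proofs of Theorems 1 and 2*

Put

$$e=\hat\beta-\beta_0,\qquad u=U_n(\beta_0),\qquad g=U_n(\hat\beta),\qquad H=\int_0^1J_n(\beta_0+xe)\,dx.$$

By the fundamental theorem of calculus,

$$He=u-g.\tag{A1}$$

If $\tilde\beta_j\ne0$, the one-sided derivatives of $Q_n$ in coordinate $j$ show that $|g_j|\le\lambda_n/|\tilde\beta_j|$, and that $g_j=\lambda_n\operatorname{sign}(\hat\beta_j)/|\tilde\beta_j|$ when $\hat\beta_j\ne0$. If $\tilde\beta_j=0$, then $\hat\beta_j=0$. In either case,

$$\hat\beta_jg_j\ge0,\qquad|\tilde\beta_jg_j|\le\lambda_n,\qquad|\tilde\beta_jg_j|=\lambda_n\ \text{ if }\hat\beta_j\ne0.\tag{A2}$$

Since $e_{(2)}=\hat\beta_{(2)}$, this gives $e_{(2)}^{\mathrm T}g_{(2)}\ge0$. Since $\tilde\beta_j$ has a nonzero limit for $j\le q$, it also gives $g_{(1)}=O_p(\lambda_n)$.

*Proof of Theorem 1.* Let $\rho=n^{-1/2}+\lambda_n$ and $r=\rho^{1/2}$, and let $2c>0$ be the least eigenvalue of $I(\beta_0)$. By (3), with probability tending to one, the eigenvalues of $J_n$ are at least $c$ throughout the ball $\|\beta-\beta_0\|\le r$. The segment from $\beta_0$ to $\hat\beta$ has length $\min(\|e\|,r)$ inside this ball, and $J_n$ is positive semidefinite on the rest of it. Hence, by (A1),

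$$c\,\|e\|\min(\|e\|,r)\ \le\ e^{\mathrm T}He\ =\ e^{\mathrm T}(u-g)\ \le\ \|e\|\,(\|u\|+\|g_{(1)}\|).\tag{A3}$$

By (2), $\|u\|+\|g_{(1)}\|=O_p(\rho)$, so $\min(\|e\|,r)=O_p(\rho)=o_p(r)$. Thus $\|e\|<r$ with probability tending to one, and $\|e\|=O_p(\rho)$. $\square$

*Proof of Theorem 2.* Theorem 1 and (3) give $H\to I(\beta_0)$ in probability.

(i) By (A1), $g=u-He=O_p(\rho)$. For $j>q$ we have $\tilde\beta_j=O_p(n^{-1/2})$, so

$$|\tilde\beta_jg_j|/\lambda_n=O_p\{(n\lambda_n)^{-1}+n^{-1/2}\}=o_p(1).$$

By (A2), this ratio equals one whenever $\hat\beta_j\ne0$. Hence $\operatorname{pr}(\hat\beta_{(2)}=0)\to1$. The claim about $\hat\beta_{(1)}$ follows from consistency.

(ii) When $\hat\beta_{(2)}=0$, the first $q$ rows of (A1) read

$$H_{11}\,n^{1/2}e_{(1)}=n^{1/2}u_{(1)}-n^{1/2}g_{(1)},\tag{A4}$$

where $H_{11}$ is the leading $q\times q$ block of $H$. Here $H_{11}\to I_1$ in probability, $n^{1/2}u_{(1)}\to N(0,I_1)$ in distribution, and $n^{1/2}g_{(1)}=O_p(n^{1/2}\lambda_n)=o_p(1)$. Slutsky's theorem gives the limit $N(0,I_1^{-1})$. $\square$

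Two further assertions made within Zhang & Lu's proofs follow from the same lines.

*Remark 1.* Under the conditions of Theorem 1, the maximiser is unique with probability tending to one. The bound on $g_{(1)}$ from (A2) is the same for every maximiser. Thus (A3) places all maximisers in the ball of radius $r$, where $Q_n$ is strictly concave.

*Remark 2.* Under the conditions of Theorem 2(i), suppose that $n^{1/2}\lambda_n$ tends to a constant $\lambda_0<\infty$. For $j\le q$, consistency and the formula for $g_j$ give $n^{1/2}g_j\to\lambda_0/\beta_{0j}$ in probability. Then (A4) yields the limit $N(-\lambda_0I_1^{-1}b,\,I_1^{-1})$, where $b=(1/\beta_{01},\ldots,1/\beta_{0q})^{\mathrm T}$.

## Appendix 2

### *The two facts about the unpenalised likelihood*

The arguments here are standard (Andersen & Gill, 1982; Lin & Wei, 1989) and do not involve the penalty.

*Derivation of* (2). The processes $M_i(t)=N_i(t)-\int_0^tY_i(x)h(x\mid z_i)\,dx$ are orthogonal, locally square-integrable martingales. Write $m_n=S^{(1)}/S^{(0)}$ and $m=s^{(1)}/s^{(0)}$, both evaluated at $\beta_0$, with $0/0=0$. We have $nU_n(\beta_0)=\sum_i\int_0^1(z_i-m_n)\,dN_i$ and $\sum_i(z_i-m_n)Y_i\exp(\beta_0^{\mathrm T}z_i)=0$. Therefore

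$$n^{1/2}U_n(\beta_0)=n^{-1/2}\sum_{i=1}^n\int_0^1(z_i-m)\,dM_i-n^{-1/2}\sum_{i=1}^n\int_0^1(m_n-m)\,dM_i.$$

The summands in the first term are independent and identically distributed. Each is the terminal value of a local martingale whose predictable variation has the finite expectation

$$E\int_0^1(z_i-m)^{\otimes2}Y_i\exp(\beta_0^{\mathrm T}z_i)h_0\,dt=I(\beta_0).$$

Each therefore has mean zero and covariance $I(\beta_0)$, and the central limit theorem applies.

By (A), (B) and (D), each component of the second term has predictable variation at most

$$\sup_t\|m_n(t)-m(t)\|^2\int_0^1S^{(0)}(\beta_0,t)h_0(t)\,dt=o_p(1).$$

The inequality of Lenglart (1977) states that, for a locally square-integrable martingale $X$ starting at zero and any $\epsilon,\eta>0$,

$$\operatorname{pr}\{|X(1)|>\epsilon\}\le\eta/\epsilon^2+\operatorname{pr}\{\langle X\rangle(1)>\eta\}.$$

The second term is thus $o_p(1)$, which proves (2).

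*Derivation of* (3). Since $N_i(1)\le1$,

$$\Big\|J_n(\beta)-\frac1n\sum_{i=1}^n\int_0^1v(\beta_0,t)\,dN_i(t)\Big\|\le\sup_t\|V_n(\beta,t)-v(\beta_0,t)\|.$$

By (B) and (D), the right-hand side is $o_p(1)$ uniformly over $\|\beta-\beta_0\|\le r_n$. The average on the left has bounded, independent and identically distributed terms with mean $I(\beta_0)$. The law of large numbers now gives (3).

## References

Amann, N. & Schneider, U. (2018). Uniform asymptotics and confidence regions based on the adaptive Lasso with partially consistent tuning. arXiv:1810.02665.

Andersen, P. K. & Gill, R. D. (1982). Cox's regression model for counting processes: A large sample study. *Ann. Statist.* **10**, 1100–20.

Bradic, J., Fan, J. & Jiang, J. (2011). Regularization for Cox's proportional hazards model with NP-dimensionality. *Ann. Statist.* **39**, 3092–120.

Cox, D. R. (1972). Regression models and life-tables (with Discussion). *J. R. Statist. Soc.* B **34**, 187–220.

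Fan, J. & Li, R. (2002). Variable selection for Cox's proportional hazards model and frailty model. *Ann. Statist.* **30**, 74–99.

Geyer, C. J. (1994). On the asymptotics of constrained M-estimation. *Ann. Statist.* **22**, 1993–2010.

Hjort, N. L. & Pollard, D. (1993). Asymptotics for minimisers of convex processes. Research report, available as arXiv:1107.3806.

Huang, J., Sun, T., Ying, Z., Yu, Y. & Zhang, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. *Ann. Statist.* **41**, 1142–65.

Huang, J. & Zhang, C.-H. (2012). Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications. *J. Mach. Learn. Res.* **13**, 1839–64.

Knight, K. & Fu, W. (2000). Asymptotics for lasso-type estimators. *Ann. Statist.* **28**, 1356–78.

Lenglart, E. (1977). Relation de domination entre deux processus. *Ann. Inst. H. Poincaré* B **13**, 171–9.

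Lin, D. Y. & Wei, L. J. (1989). The robust inference for the Cox proportional hazards model. *J. Am. Statist. Assoc.* **84**, 1074–8.

Nishiyama, Y. (2026). Oracle high-dimensional M-estimation via orthogonal projection and scale-adaptive reparameterization. arXiv:2609.19558.

Pötscher, B. M. & Schneider, U. (2009). On the distribution of the adaptive LASSO estimator. *J. Statist. Plan. Infer.* **139**, 2775–90.

Suzuki, T. & Yoshida, N. (2018). Penalized least squares approximation methods and their applications to stochastic processes. arXiv:1811.09016.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Info. Theory* **55**, 2183–202.

Wang, H. & Leng, C. (2007). Unified LASSO estimation by least squares approximation. *J. Am. Statist. Assoc.* **102**, 1039–48.

Zhang, H. H. & Lu, W. (2007). Adaptive Lasso for Cox's proportional hazards model. *Biometrika* **94**, 691–703.

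Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Am. Statist. Assoc.* **101**, 1418–29.
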